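# On the Dynamic Programs That Run at Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with a fixed number of layers can reproduce a dynamic program (DP) at every length only if the recurrence collapses to fixed depth. We determine when it does. For every substitution-closed class of decision DAGs, we characterize fixed depth and polynomial size by forbidden subgraphs, in three models of computation. Sums and minima suffice exactly when the class omits a *nest* and a *ladder*. Sums, minima and subtraction suffice exactly when it omits a nest and a *twisted ladder*. Rounds of linear tests suffice exactly when it omits a nest. In all other cases, every fixed depth requires size $\exp(n^{\Omega(1)})$. For finite-state recurrences this gives a dichotomy that is decidable in polynomial time: either one closed formula gives the value at all lengths, or depth-$D$ networks at length $T$ need size $2^{\Theta(T^{1/D})}$, whatever their real weights. The results are unconditional and concern exact computation.

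## 1 Introduction

A Bellman recurrence takes more steps on a longer input, but a transformer keeps the same number of layers. Exact length generalization therefore requires collapsing the recurrence to fixed depth. Tropical Attention (Hashemi et al., 2025) builds tropical operations into the network, yet its general polynomial-size simulation of a DP spends one layer on each Bellman step.

Lim and Yoshida (2026) describe a DP as a two-terminal DAG, a tropical polynomial and a polyhedron, and ask which structure lets it work at every length. They show that substituting $+\infty$ or $0$ for a variable loses information, and that series and parallel composition miss the Wheatstone graph. They conclude that richer operations are needed. The Wheatstone obstruction is topological, however: their normal form replaces any DAG by a series-parallel one with the same function, possibly of exponential size. We take cost into account and ask: (1) Which DPs can be evaluated at fixed depth and polynomial size? (2) What does each richer operation add?

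Size must be restricted, since two hidden ReLU layers already compute the maximum of any number of inputs (Brunck et al., 2026; Zimmermann, 2026). For finite automata the answer to (1) is algebraic. Solvable automata have fixed-depth shortcuts, and the others do not unless $\mathsf{TC}^0=\mathsf{NC}^1$ (Barrington and Thérien, 1988; Liu et al., 2023).

For real edge weights we know only of isolated results. The explicit formula for the two-sided Skorokhod map (Kruk et al., 2007) collapses a DP with two non-crossing lanes. Planar strips of any fixed width were collapsed for Boolean reachability (Barrington et al., 1998). Counting linear pieces along a line gives depth lower bounds (Mulmuley and Shah, 2001; Telgarsky, 2016), but a DP of bounded width has only polynomially many such pieces. Safran (2026a,b) proves ReLU depth hierarchies for the maximum and for specially constructed targets.

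We answer both questions by forbidden subgraphs, in the manner of Duffin's (1965) theorem on series-parallel networks (Section 2). For a finite-state recurrence, the positive case gives a single formula valid at every length (Section 3). The main work is to show that three simple obstructions are the only ones. Section 4 gives the identity behind this, and Section 5 states the cost of each obstruction.

## 2 The classification: three models, three obstructions

A DAG is *two-terminal* if every vertex lies on a path from its source $s$ to its sink $z$. Each edge $e$ carries its own real variable $x_e$, and $f_G(x)$ is the least weight of an $s$–$z$ path. We write $p\preceq q$ if $p$ reaches $q$. In that case $G_{pq}$ is the union of the $p$–$q$ paths, $d(p,q)$ is their least weight, and a path attaining it is a *geodesic*. Disjoint always means vertex-disjoint.

Say that $G$ *contains* $H$ if a subgraph of $G$ is a subdivision of $H$, and that $G$ *omits* $H$ otherwise. If $G$ contains $H$, then $f_H$ arises from $f_G$ by the two substitutions $x_e\mapsto+\infty$ and $x_e\mapsto0$. We call a class of two-terminal DAGs *substitution-closed* if every two-terminal DAG contained in a member is a member.

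**Models.** In a *network*, a *form* is a real affine combination of inputs and earlier gates, and a *gate* is a minimum of finitely many forms. The output is a form. The *size* is the number of forms, and the *depth* is the largest number of gates on a chain. This covers ReLU, maxout and max-pooling. A network is *pure* if all coefficients of inputs and gates are nonnegative integers. Pure networks are the usual $(\min,+)$ circuits, and they unfold into series-parallel expressions.

A *test procedure* of depth $D$ and size $S$ runs for $D$ rounds and then names a shortest path. In each round it learns the signs of at most $S$ affine functions of $x$, chosen arbitrarily from the earlier answers. This is the parallel comparison model of Valiant (1975) with linear tests. It measures the cost of locating $x$ relative to the decision boundary.

A class is *shallow* in a model if its members with $n$ edges can be solved at depth $O(1)$ and size $n^{O(1)}$.

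**Obstructions.** Write $;$ and $\|$ for series and parallel composition, and $e$ for a single edge.

- The *ladder* $L_m$ has lanes $s\,a_1\cdots a_m\,z$ and $s\,b_1\cdots b_m\,z$. Its rungs are $a_i\to b_i$ for odd $i$ and $b_i\to a_i$ for even $i$. Thus $L_1$ is the Wheatstone graph.
- The *twisted ladder* $X_m$ has lanes $s\,a_1a_1'\cdots a_ma_m'\,z$ and $s\,b_1b_1'\cdots b_mb_m'\,z$. Its $i$-th *cross* consists of $a_i\to b_i'$ and $b_i\to a_i'$. It contains $L_m$.
- The *nest* $N_j=N_{j,m}$, for $m\ge2$, is defined by
$$N_0=e,\qquad B_j=(e;N_j;e)\,\|\,e,\qquad N_{j+1}=B_j;e;B_j;e;\cdots;e;B_j\quad(m\text{ copies}).$$
The last edge of $B_j$ is its *bypass*. We suppress the two subdividing vertices of $B_0$, so that $B_0=e\,\|\,e$.

**Theorem 1.** *Let $\mathcal C$ be a substitution-closed class.*

*(i) $\mathcal C$ is shallow for pure networks iff it omits some nest and some ladder.*

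*(ii) $\mathcal C$ is shallow for networks iff it omits some nest and some twisted ladder.*

*(iii) $\mathcal C$ is shallow for test procedures iff it omits some nest.*

*If the condition fails, then for every $D$ there are arbitrarily large members, with $n$ edges, that need size $2^{\Omega(n^{1/(D+1)})}$ at depth $D$ in that model. In (i) and (ii), if $N_{j,m}$ is omitted together with $L_m$ or $X_m$ respectively, then depth $O(j\log m)$ and integer coefficients suffice.*

The upper bounds are proved in Appendices A–C and the lower bounds in Appendix D. Subtraction thus removes exactly the ladder obstruction, and branching removes exactly the twisted one. Classical DP graphs, with independent edge weights, generate classes at all four levels:

| DAG of the problem | pure | network | tests |
|---|---|---|---|
| min-subarray | shallow | shallow | shallow |
| independent set on a path | no | shallow | shallow |
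| two-state Viterbi | no | no | shallow |
| edit distance | no | no | no |

## 3 A closed form for every untwisted recurrence

Let $\Lambda$ be a digraph on $k$ states that has a cycle, with loops allowed. Its recurrence is
$$v_0(q)=0,\qquad v_t(q)=\min_{pq\in\Lambda}\bigl(v_{t-1}(p)+x_{pq}(t)\bigr),\qquad f_T=\min_q v_T(q).$$
Its *trellis* has vertices $(t,q)$ and an edge $(t-1,p)\to(t,q)$ for each arc $pq$.

Given vertices $p\ne q$ in one layer and $p'\ne q'$ in a later layer, a *straight pair* consists of disjoint paths $p\to p'$ and $q\to q'$. A *crossed pair* consists of disjoint paths $p\to q'$ and $q\to p'$. Call $\Lambda$ *twisted* if, for some states $p\ne q$ and some $\ell\ge 1$, both kinds of pair exist from $(0,p),(0,q)$ to $(\ell,p),(\ell,q)$.

A *closed form* is a finite expression built from the $x_{pq}(t)$ and $0$ by $+$, $-$, $\min$, case distinctions, and sums and minima over tuples of positions and states. Cases and index sets are given by Boolean combinations of the conditions
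$$t-t'\le c,\qquad t-t'\equiv c\pmod{c'},\qquad q=q_0.$$
Here $t,t'$ are position variables, $0$ or $T$, and $c,c',q_0$ are constants. A closed form is one fixed-depth architecture with finitely many parameters, and its size at length $T$ is polynomial.

**Theorem 2.** *Whether $\Lambda$ is twisted is decidable in polynomial time.*

*(i) If $\Lambda$ is untwisted, one closed form equals $f_T(x)$ for all $T$ and all real $x$.*

*(ii) If $\Lambda$ is twisted, then for each fixed $D\ge1$ the smallest depth-$D$ network for $f_T$ has size $2^{\Theta(T^{1/D})}$. The least depth at polynomial size is $\Theta(\log T/\log\log T)$.*

*In both cases, polynomially many linear tests find an optimal path in a number of rounds depending only on $k$.*

The proof is in Appendix E.

## 4 Funnel geometry

Let $G$ be two-terminal and *layered*: its vertices form layers $V_0=\{s\},\dots,V_T=\{z\}$, edges join consecutive layers, and no two edges are parallel. A path is *avoidable* if it is disjoint from some $s$–$z$ path.

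Deleting the vertices of an $s$–$z$ path removes one level of nesting (Lemma 7), so avoidable paths can be handled by induction. There are exponentially many paths one might delete. Without twisted ladders, polynomially many are enough.

**Proposition 3.** *Suppose $G$ has $n$ vertices and omits $X_m$. There is a family $\mathcal R$ of at most $n^4$ $s$–$z$ paths such that every avoidable path is a concatenation of at most $3m$ basic pieces. A basic piece is an edge or a path disjoint from some member of $\mathcal R$.*

A geodesic with two disjoint unavoidable subpaths acts as a funnel: all geodesics across its layers can be routed through one vertex, and the recurrence forgets its past. This is the merging of survivor paths in Viterbi decoding (Forney, 1973), which Maleki et al. (2014) use to parallelize DPs on inputs where it occurs. Here we obtain a dichotomy on every input. Each stretch of layers either has a funnel or has geodesics made of few basic pieces. The following identity selects the right stretch without branching.

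**Proposition 4.** *In the setting of Proposition 3, let $F(p,q)\ge d(p,q)$ be real numbers for $p\preceq q$. Assume $F(p,q)$ is at most the weight of every $p$–$q$ path made of at most $18m+2$ basic pieces. Put*
$$\underline F(p,q)=F(p,q)-\sum_{ab\in G_{pq}}\max\bigl(0,\;F(p,b)-F(p,a)-x_{ab}\bigr).$$
*Then, for any fixed $s$–$z$ path $o_0o_1\cdots o_T$,*
$$f_G(x)=\sum_{t=0}^{T-1}\ \min_{0\le u\le t}\ \max_{p\in V_u,\ p\preceq o_t}\bigl(F(p,o_{t+1})-\underline F(p,o_t)\bigr).\tag{1}$$

Both proofs are in Appendix B.

## 5 The limit of each model

**Proposition 5.** *Let $D\ge1$.*

*(i) A pure network of depth $D$ for $L_m$ has size $2^{\Omega(m^{1/(D+1)})}$.*

*(ii) A network of depth $D$ for $X_m$ has size at least $2^{b/2}$, where $b=\lfloor(m+1)^{1/D}\rfloor$.*

*(iii) A test procedure of depth $D$ for $N_{D+1,m}$ has size at least $2^m-1$.*

The bound (ii) survives two relaxations at once. The network may apply arbitrary $C^1$ functions at no cost in size or depth, and it need only be exact near one input at which all paths tie. The same holds for the lower bounds in Theorem 2. They therefore cover softmax, normalization, and the logarithms and exponentials of Tropical Attention, provided these are evaluated where they are smooth.

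## 6 Conclusion

Three families of subgraphs decide which operations a substitution-closed DP needs at fixed depth. For a finite-state recurrence, a closed form exists unless two disjoint runs can choose whether to exchange states. That choice rules out exact computation at fixed depth and polynomial size, already with two states.

The upper bounds pass to DPs with shared or constant edge weights. The lower bounds use independent weights and do not address approximation. The closed forms may aggregate over tuples of more than two positions, and we make no claim about finding them by training.

## A The common induction, and pure networks

**Layering.** Number the vertices topologically, put vertex $i$ in layer $2i$, and subdivide the edges. Put $x_e$ on the first piece of $e$ and $0$ on the rest. The size grows at most quadratically. No ladder, twisted ladder or nest is created, because every vertex of these graphs (other than $N_0$) has in-degree or out-degree two. So all DAGs in Appendices A–C are layered. A *window* $[u,t]$ is a range of layers.

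**Splicing.** Suppose polynomially many *pieces* are available, each a computed weight of some path between two specified vertices. We always include the empty paths, the edges, and one fixed path for each pair $p\preceq q$. Apply one layer of minima and $\lceil\log_2c\rceil$ min-plus squarings. For each pair this gives the weight of a path that is no heavier than any concatenation of at most $c$ pieces. We call this *splicing*. It is pure and has polynomial size. In a test procedure, each layer of minima is one round of pairwise comparisons and returns the paths themselves.

**Lemma 6.** *Mark some subpaths of a path as bad. Either there are $c$ disjoint bad subpaths, or the path is a concatenation of at most $3c$ pieces, each an edge or not bad.*

*Proof.* Remove the shortest bad prefix and the edge after it, and repeat while possible. A shortest bad prefix is a single vertex, or an unmarked path followed by an edge. What remains at the end is not bad. ∎

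**Lemma 7.** *(a) If a two-terminal $G$ omits $B_j$, then $G-R$ omits $N_j$ for every $s$–$z$ path $R$.*

*(b) If $G$ omits $N_{j+1}$, every path is a concatenation of at most $3m$ pieces. Each is an edge, or a $p$–$q$ path such that $G_{pq}$ omits $B_j$.*

*Proof.* (a) Suppose $G-R$ contains a copy of $N_j$. Take a path from $s$ to its source and keep the part from the last visit to $R$. Take a path from its sink to $z$ and keep the part up to the first visit to $R$. With the segment of $R$ between these visits, they complete the copy to $B_j$.

(b) Call a subpath from $p$ to $q$ bad if $G_{pq}$ contains $B_j$. Then $m$ disjoint bad subpaths give $m$ copies of $B_j$ in disjoint windows. The sink of each reaches the source of the next, so they form $N_{j+1}$. Apply Lemma 6. ∎

In each model we prove by induction on $j$ that all distances are computable at bounded depth and polynomial size in DAGs omitting $N_j$. For pure networks we also assume that $L_m$ is omitted, and for networks that $X_m$ is omitted. (The two parameters $m$ can be made equal by increasing them.) For test procedures we compute the geodesics. A DAG omitting $N_0$ has no edges. By Lemma 7 and splicing, the induction reduces to the following task.

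**Bypass step.** *Let $G$ be two-terminal and omit $B_j$. Solve $G$, given all distances in $G-R$ for polynomially many $s$–$z$ paths $R$ of our choice.*

*The bypass step for pure networks.* Split $G$ at the layers that have one vertex. Then $f_G$ is the sum over the parts. By Menger's theorem, each part is an edge or has two internally disjoint terminal-to-terminal paths $P,Q$.

Take a geodesic through such a part and remove its first and last edge. Call a subpath bad if it meets both $P$ and $Q$. A stretch covering two disjoint bad subpaths includes a rung from $P$ to $Q$ and a rung from $Q$ to $P$, each internally disjoint from $P\cup Q$. Hence $2m$ disjoint bad subpaths would give $L_m$. By Lemma 6 the geodesic has at most $6m+2$ pieces, each an edge or a path avoiding $P$ or $Q$. Extend $P,Q$ to $s$–$z$ paths and splice. Each level of the induction adds depth $O(\log m)$. ∎

## B Crosses and funnels: networks

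Thomassen (1985) showed that acyclic digraphs without a prescribed pair of disjoint paths are essentially planar. Part (b) below is the analogue of a lowest path in a planar drawing. We prove it directly.

**Lemma 8.** *Suppose there is a straight pair from $p,q$ to $p',q'$.*

*(a) If there is also a crossed pair, then some straight pair $(P,Q)$ carries a cross. That is, there are vertices $a\prec a'$ on $P$ and $b\prec b'$ on $Q$, and disjoint paths $a\to b'$ and $b\to a'$ internally disjoint from $P\cup Q$.*

*(b) If there is no crossed pair, then a single $q$–$q'$ path is disjoint from the first path of every straight pair.*

*Proof.* (a) Choose a straight pair $(P,Q)$ and a crossed pair $A:p\to q'$, $A':q\to p'$. Do so to maximize the total length of the common initial segments of $P,A$ and of $Q,A'$. Let these segments end at $a$ and $b$.

Let $b'$ be the first vertex of $A$ after $a$ that lies on $P\cup Q$. If $b'\in P$, rerouting $P$ along $A[a,b']$ keeps it disjoint from $Q$ and lengthens the common segment. So $b'\in Q$. It comes after $b$, since $Q[q,b]\subseteq A'$ is disjoint from $A$. Define $a'$ on $A'$ symmetrically. Then $A[a,b']$ and $A'[b,a']$ form the cross.

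(b) For a $q$–$q'$ path $Q$, let $Z(Q)$ be the set of vertices on $p$–$p'$ paths that avoid $Q$. Suppose $(P',Q')$ is a straight pair and $P'$ meets $Q$ at $a$. Since $Q'$ avoids $a$, it has a subpath $Y$ with both ends on $Q$, whose interior is off $Q$ and passes the layer of $a$.

We claim that $Y$ avoids $Z(Q)$. Otherwise an interior vertex $y$ of $Y$ lies on a $p$–$p'$ path $P$ avoiding $Q$. If the layer of $y$ is not later than that of $a$, consider
$$P[p,y]\,Q'[y,q']\qquad\text{and}\qquad Q[q,a]\,P'[a,p'].$$
Up to the layer of $y$ they follow $P$ and $Q$. From there to the layer of $a$ they follow the interior of $Y$ and $Q$. Afterwards they follow $Q'$ and $P'$. So they are a crossed pair. If $y$ is later than $a$, then $P'[p,a]\,Q[a,q']$ and $Q'[q,y]\,P[y,p']$ are a crossed pair for the same reason. This proves the claim.

Rerouting $Q$ along $Y$ therefore loses no vertex of $Z(Q)$ and decreases $|Q\cap P'|$. Repeating, we reach a path $Q^*$ with $Z(Q^*)\supseteq Z(Q)\cup P'$, which strictly contains $Z(Q)$. Hence any $Q$ with $Z(Q)$ maximal is as required. ∎

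*Proof of Proposition 3.* For each quadruple with a straight pair but no crossed pair, extend the path of Lemma 8(b) to an $s$–$z$ path. These paths form $\mathcal R$.

Let $\gamma$ be disjoint from an $s$–$z$ path $Q$. Each nontrivial subpath of $\gamma$ forms a straight pair with the part of $Q$ in the same window. Call it bad if its four endpoints also admit a crossed pair. A nontrivial subpath that is not bad avoids a member of $\mathcal R$.

Suppose there are $m$ disjoint bad subpaths. Apply Lemma 8(a) in each of their windows, and join consecutive windows along $\gamma$ and $Q$. This gives two lanes with $m$ crosses. Take paths from $s$ to the starts of the two lanes, and keep the parts from their last common vertex. Do the same toward $z$. The result is a subdivision of $X_m$, a contradiction. Now apply Lemma 6. ∎

*Proof of Proposition 4.* Fix $x$. A vertex $c$ is a *funnel* of $[u,t]$ if
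$$p\preceq c\preceq q\quad\text{and}\quad d(p,q)=d(p,c)+d(c,q)\qquad\text{for all }p\in V_u,\ q\in V_t.$$
Then $c$ is also a funnel of every larger window. The source is a funnel of $[0,t]$.

*Geodesics in a window without a funnel.* Suppose a geodesic $\gamma$ from $V_u$ to $V_t$ has two disjoint unavoidable subpaths. Let $c$ be the last vertex of the first one. Every path from $V_u$ to $V_t$ extends to an $s$–$z$ path, so it meets both subpaths. It follows that $p\preceq c\preceq q$ for all $p\in V_u$ and $q\in V_t$. A $p$–$q$ geodesic can follow $\gamma$ between its two meetings at no extra cost, so $c$ is a funnel.

By Lemma 6, a geodesic inside a window without a funnel thus has at most six pieces, each an edge or avoidable. By Proposition 3 it has at most $18m$ basic pieces.

*The lower estimate.* Note that $F(p,p)=0$. Summing $F(p,b)-F(p,a)-x_{ab}$ along a $p$–$q$ geodesic gives $F(p,q)-d(p,q)$. Hence $\underline F(p,q)\le d(p,q)$. Equality holds if $F(p,\cdot)=d(p,\cdot)$ on $G_{pq}$.

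*The increments.* We show that the $t$-th summand of (1) equals $\delta_t=d(s,o_{t+1})-d(s,o_t)$. For any $u\le t$, let $p\in V_u$ lie on an $s$–$o_t$ geodesic. Then
$$\delta_t\le d(p,o_{t+1})-d(p,o_t)\le F(p,o_{t+1})-\underline F(p,o_t).$$
So the summand is at least $\delta_t$.

Now let $u\le t$ be largest such that $[u,t]$ has a funnel $c$. A geodesic inside $[u,t+1]$ lies in $[u+1,t]$ apart from at most two edges, so it has at most $18m+2$ basic pieces. Thus $F=\underline F=d$ inside $[u,t+1]$. For every $p\in V_u$, and also for $p=s$,
$$d(p,o_{t+1})-d(p,o_t)=d(c,o_{t+1})-d(c,o_t).$$
The maximum at this $u$ is therefore $\delta_t$. Summing over $t$ gives (1). ∎

*The bypass step for networks.* Splice the distances in $G-R$, for $R\in\mathcal R$, to obtain $F$. Formula (1) adds three layers of gates and polynomially many forms, with integer coefficients. Each level of the induction adds depth $O(\log m)$. ∎

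## C Tropical rank: test procedures

We break ties as if $x$ were replaced by $x+(\eta,\eta^2,\dots)$ for small $\eta>0$. That is, a test returning zero is decided by its first nonzero coefficient. Two families of paths then tie only if they use the same multiset of edges, and a shortest path for the perturbed weights is shortest for $x$. In particular, geodesics are unique, and two geodesics meet in a subpath or not at all.

**Lemma 9.** *For all $j,m$ there are $K,M$ with the following property. Suppose $K$ disjoint paths, called lanes, cross a window. If a path in the window has $M$ disjoint subpaths that each meet every lane, then the DAG contains $N_{j,m}$.*

*Proof.* A *transfer* is a path from one lane to another, internally disjoint from all lanes. Group the $M$ subpaths into consecutive pairs. The transfers in the stretch covering one pair define a strongly connected digraph on the lanes. For large $M$, one digraph $\Delta$ occurs for as many pairs as we wish. So any sequence of arcs of $\Delta$, up to a prescribed length, can be realized by transfers in successive disjoint windows. We may therefore draw paths with tokens that wait on lanes and move, split or merge along one arc at a time.

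Suppose first that $\Delta$ has a directed path with $c_j$ arcs, where $c_0=0$ and $c_{l+1}=m(c_l+1)$. We draw $N_l$ while advancing $c_l$ arcs along it. To draw $B_l$, split off a token to the next lane and let it draw $N_l$. The bypass token waits, then follows and merges with it. Doing this $m$ times draws $N_{l+1}$.

Otherwise take $K>2jc_j+1$ and fix a lane $o$. There are strongly connected sets of lanes
$$\{o\}=Y_0\subsetneq Y_1\subsetneq\dots\subsetneq Y_j,$$
obtained by repeatedly adding a simple path from $o$ to a new lane and a simple path back. We draw $N_l$ from $o$ to $o$ inside $Y_l$. To draw $B_l$, send the bypass token along a simple path in $Y_{l+1}$ to a lane outside $Y_l$. It waits there while $N_l$ is drawn, and then returns along a simple path in $Y_{l+1}$. Again, $m$ repetitions draw $N_{l+1}$. ∎

An *$r$-system* of a window is a set of $r$ disjoint paths across it of least total weight among all ways, disjoint or not, of joining their starting points bijectively to their endpoints. Its members are geodesics. Subfamilies and restrictions to subwindows are again systems. Two systems with the same sets of endpoints coincide. The *rank* of a window is the largest $r$ for which it has an $r$-system, and is at least one.

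*The bypass step for test procedures.* Since $G$ omits $B_j$, it omits $N_{j+1}$. Take $K,M$ from Lemma 9 for $N_{j+1}$. In every window crossed by $K$ disjoint paths, fix $K$ such paths and extend them to $s$–$z$ paths. By Lemmas 6 and 9, a geodesic across the window has at most $3M$ pieces, each an edge or a path avoiding one of them. Splicing finds all geodesics across windows of rank at least $K$.

Now suppose we know the geodesics across all windows of rank greater than $r$, where $1\le r<K$. We extend this to rank $r$ in a bounded number of rounds. Descending to $r=1$ then finishes the proof. Put $b=(r+1)!$ and $c=r(r+1)b$.

*Blocks.* Splice $4c+2$ pieces, and then compare all sums of at most $r+1$ of the resulting paths. Call a window *short* if it is a union of at most $4c+2$ windows, each of length one or of rank greater than $r$. For every short window we now know its geodesics, its $r$-systems, and whether its rank exceeds $r$.

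Cut any window $W$ from the left into *blocks*, each the shortest window of positive length and rank at most $r$. A remainder of larger rank may be left over. This needs no further tests, since a window of rank greater than $r$ extended by one layer is short. Any $2c+1$ consecutive blocks form a short window. Call the end layers of the blocks *cuts*.

*Geodesics follow a system.* Let $W$ have an $r$-system $\Sigma$. We claim that no geodesic avoids $\Sigma$ throughout $b$ consecutive blocks. If one did, we would have $r+1$ disjoint geodesics that form a system on none of these blocks. Each block would offer a cheaper reconnection along some permutation. Two of the $b+1$ partial products of these permutations agree, so a nonempty run of consecutive blocks has product the identity. Reconnecting on that run lowers the total weight and keeps the endpoints of every path. This is impossible for geodesics.

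A geodesic in $W$ meets each member of $\Sigma$ in a subpath or not at all. So its vertices off $\Sigma$ form at most $r+1$ runs, each passing at most $b$ cuts.

*The system is determined locally.* It follows that any $r$-system of a subwindow has the same vertices as $\Sigma$ at all but $c$ of its cuts. If it spans $2c+1$ blocks, it agrees with $\Sigma$ at a cut on each side of the middle block. It then coincides with $\Sigma$ on that block. Such local systems exist and are known. So we know $\Sigma$ except on the first $c$ blocks, the last $c$ blocks and the remainder.

Every geodesic across $W$ is therefore a concatenation of boundedly many known paths: geodesics of short windows, and subpaths of the known part of $\Sigma$. Splice once more, for all $W$ in parallel. ∎

## D Proofs of the lower bounds

**Localization.** Write $\partial_af(x)=\lim_{\varepsilon\downarrow0}(f(a+\varepsilon x)-f(a))/\varepsilon$. This operation is linear. It sends a minimum to the minimum of the derivatives of the arguments that attain it at $a$. By the chain rule, it turns a $C^1$ function of gates into a linear combination of their derivatives.

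So a network computing $f$ near $a$, even with $C^1$ operations, yields an ordinary network for $\partial_af$ of no larger depth or size. If all paths tie at $a$, then $\partial_af_G=f_G$. This proves the remark after Proposition 5. If $a$ is the indicator of a set of edges that some $s$–$z$ path avoids, then $\partial_a$ deletes those edges. Hence network lower bounds pass from $H$ to any DAG containing $H$.

### D.1 Ladders

We adapt the product decompositions of monotone and multilinear circuit complexity (Jerrum and Snir, 1982; Chillara et al., 2019).

*Proof of Proposition 5(i).* Expand each form or gate $g$ as a formal tropical polynomial with support $A_g$. Minima give unions and sums give Minkowski sums. The output has the same Newton polytope as $f_{L_m}$. This is a $0/1$ polytope, so the output support is exactly the set $\Pi$ of path indicators.

The lane edges of $L_m$ form $m+1$ pairs, called *gaps*. A path uses one edge of each gap and is determined by these choices. A gap *varies* in a set of vectors if its two coordinates are not both constant there. Let $A+C\subseteq\Pi$, where $A,C$ are nonempty sets of nonnegative integer vectors. Then:

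1. If a gap varies in $A$, both its coordinates do, so $C$ vanishes on it.
2. Of two adjacent gaps, it is impossible that one varies in $A$ and the other in $C$. All four choices of lanes would occur, and the rung between them allows only three.

For a form $\ell$ that is an argument of the gate $g$, put $C_\ell=\{c\in\mathbb Z_{\ge0}^E:c+A_g\subseteq\Pi\}$. For the output put $C_\ell=\{0\}$. A path whose derivation uses $\ell$ lies in $C_\ell+A_\ell\subseteq\Pi$. Let $r=\lfloor(m/2)^{1/(D+1)}\rfloor$, which we may assume is at least $2$. Call $\ell$ *thin* if at least $r$ gaps are constant in $C_\ell+A_\ell$.

Suppose $\ell$ is not thin. By fact 2, gaps varying in different summands are separated by constant gaps, so at most $r$ summands of $\ell$ have a varying gap. By fact 1, fewer than $r$ gaps vary in $A_g$ but not in $A_\ell$.

If a derivation uses no thin form, induction shows that each of its gates of depth $i$ has at most $r+\dots+r^i$ varying gaps. The output then has at most $2r^{D+1}\le m$, whereas all $m+1$ gaps vary. So the sets $C_\ell+A_\ell$ with $\ell$ thin cover $\Pi$.

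Draw a path by tossing a fair coin at every branching. Given the choices up to two gaps earlier, each lane has probability at most $3/4$ in a given gap. Among $r$ constant gaps, at least $r/2$ are pairwise nonadjacent. So each thin set has probability at most $(3/4)^{r/2}$, and there are at least $(4/3)^{r/2}$ forms. ∎

### D.2 Twisted ladders

Safran (2026a) removes a first layer by passing to inputs on which it is linear. We let the layer stay nonlinear in one group of variables and make it linear in the other.

*Proof of Proposition 5(ii).* In $X_{n-1}$, give the $i$-th pair of lane edges outside the crosses the weights $\pm h_i$. Give $a_ia_i'$ and $b_ib_i'$ weight $-J_i$, and both edges of the $i$-th cross weight $J_i$. The value becomes
$$I_n(h,J)=\min_{\sigma\in\{\pm1\}^n}\Bigl(\sum_{i\le n}h_i\sigma_i-\sum_{i<n}J_i\sigma_i\sigma_{i+1}\Bigr).$$
Call a network *assisted* if each form may add an arbitrary continuous piecewise-linear function of $J$ at no cost.

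*Claim.* If $\binom S2<2^{b-1}$, an assisted network of depth $D$ and size $S$ for $I_{bn}$ yields one of depth at most $D-1$ and size at most $S$ for $I_n$.

The arguments of depth-one gates have the shape $\langle a,h\rangle+\phi(J)$. Divide the positions into $n$ consecutive blocks of length $b$. For $\tau\in\{\pm1\}^{bn}$, let $U_\tau$ be the span of the restrictions of $\tau$ to the blocks. A nonzero vector in $U_\tau$ determines $\tau$ up to sign on some block. So it lies in $U_\tau$ for at most a $2^{1-b}$ fraction of all $\tau$. Fix $\tau$ such that $U_\tau$ contains no nonzero difference $a-a'$ of these coefficient vectors.

Put $J_i^*=\tau_i\tau_{i+1}$ inside blocks and $J_i^*=0$ between blocks. Every nonzero $\langle a-a',\cdot\rangle$ is nonconstant on $U_\tau^\perp$. So we can choose $h^*\in U_\tau^\perp$, with $\|h^*\|_1<1$, such that arguments with different $a$ take different values at $(h^*,J^*)$.

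Localize at this point. Each depth-one gate becomes $\langle a,h\rangle+\psi(J)$ and can be absorbed into the forms that read it. This lowers the depth by one.

The minimizers at $(h^*,J^*)$ are exactly the $\sigma$ equal to $\pm\tau$ on each block. They have value $-(b-1)n$, and any other $\sigma$ costs at least $2-\|h^*\|_1$ more. The localized network computes the minimum over these minimizers. Substitute $h_i=\tau_ih'_\beta/b$ for $i$ in block $\beta$. Set $J_i=0$ inside blocks, and $J_i=\tau_i\tau_{i+1}J'_\beta$ between blocks $\beta$ and $\beta+1$. The result is $I_n(h',J')$, which proves the claim.

A network for $X_m$ gives one for $I_{b^D}$ by setting the surplus $h_i$ and $J_i$ to zero. If $\binom S2<2^{b-1}$, repeating the claim reaches depth zero. That would make some $I_n$ affine in $h$, whereas $I_n(h,0)=-\|h\|_1$. Hence $S\ge2^{b/2}$. ∎

### D.3 Nests

*Proof of Proposition 5(iii).* Let $\varepsilon>0$. Give the non-bypass edges of the copies of $B_0$ weights $h_i$. Give each bypass of a $B_l$ weight $c_l$, where $c_0=0$ and $c_{l+1}=mc_l-\varepsilon^l$. Give the remaining edges weight $0$. By induction, a copy $\beta$ of $N_l$ has value $c_l+\varepsilon^lh^{(l)}_\beta$, where
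$$h^{(0)}=h,\qquad h^{(l+1)}_\beta=\frac1\varepsilon\Bigl(1+\sum_{i\in\beta}\min(h^{(l)}_i,0)\Bigr).$$
Here $i$ runs over the block of $m$ copies of $N_l$ inside $\beta$.

Let the $h_i$ be polynomials in $\varepsilon$, and read all signs as $\varepsilon\downarrow0$. Each test has the shape $\langle a,h\rangle+c$, with $a$ real and $c$ a Laurent polynomial in $\varepsilon$. Suppose $S<2^m-1$.

Choose a uniformly random nonempty subset $Z_\beta$ of each block. A nonzero $a$ lies in the span of the indicators $\mathbf 1_{Z_\beta}$ with probability at most $1/(2^m-1)$. Fix the subsets so that this happens for no first-round test.

Consider the real vectors $h^*$ that are negative with sum $-1$ on each $Z_\beta$, and positive elsewhere. They form a nonempty open subset of an affine space on which every nonzero first-round $\langle a,\cdot\rangle$ is nonconstant. Choose $h^*$ so that, for each such test, $\langle a,h^*\rangle+c$ has nonzero constant term. Put
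$$h=h^*+\varepsilon\sum_\beta h'_\beta\,\mathbf 1_{Z_\beta}/|Z_\beta|,$$
where $h'$ is an arbitrary vector of polynomials. Then $h^{(1)}=h'$, and the first-round answers do not depend on $h'$. After division by $\varepsilon$, later tests have the same shape in $h'$.

Repeat this $D$ times. All answers are now fixed, while $h^{(D)}$ is arbitrary. Take $h^{(D)}=\mathbf 1$ and $h^{(D)}=-\mathbf 1$ at one sufficiently small $\varepsilon$. The procedure names the same path on both inputs. But a shortest path uses all outermost bypasses on the first input and none on the second. ∎

### D.4 Necessity in Theorem 1

A network of depth $D$ and size $S$ yields a test procedure of depth $D$ and size $S^2$. Break ties as in Appendix C. In round $i$, the arguments of the depth-$i$ gates are known affine functions near the perturbed input, and we compare them pairwise. At the end we know the affine piece of $f_G$ there, which is the weight of a shortest path.

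So nests are hard in all three models, twisted ladders are hard for networks, and ladders are hard for pure networks. A substitution-closed class that fails a condition of Theorem 1 has an entire family of obstructions among its members. The graphs $L_m$ and $X_m$ have $O(m)$ edges, and $N_{D+1,m}$ has $O(m^{D+1})$. Proposition 5 gives the stated bound. ∎

## E Proof of the recurrence dichotomy (Theorem 2)

Consider quadruples of states whose first two entries differ and whose last two entries differ. Let all four entries move simultaneously along arcs. Then $\Lambda$ is twisted iff some $(p,q,p,q)$ reaches $(p,q,q,p)$. This is reachability on at most $k^4$ vertices.

Attach terminals to the trellis by edges of weight $0$. In a subdivided $N_j$, an innermost branch vertex lies strictly between the ends of $j-1$ bypasses, so its layer has at least $j$ vertices. The trellis therefore omits $N_{k+1,m}$ for every $m$. Appendix C gives the statement about tests.

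**Twisted recurrences.** Divide the trellis into windows of length $\ell$. Use the cross of Lemma 8(a) in every second window, and straight pairs elsewhere, including at both ends. This gives a subdivided $X_m$ with $m=\Omega(T)$ and a free variable on each of its edges. Localization and Proposition 5(ii) give size at least $2^{\lfloor(cT)^{1/D}\rfloor/2}$ for large $T$, where $c=c(\Lambda)>0$.

Conversely, one layer of gates multiplies groups of $b=\lceil T^{1/D}\rceil$ min-plus matrices by listing all state sequences. The minimum over initial and final states can be merged into the last gate. This gives depth $D$ and size $O(Tk^{b+1})$. The two bounds prove (ii).

**Untwisted recurrences.** Suppose the trellis contains $X_{2k^2}$. Let $t_i$ be the later of the layers of $a_i'$ and $b_i'$. Both vertices reach both $a_{i+2}$ and $b_{i+2}$, so a whole cross lies in $[t_i,t_{i+2}]$. At two of the $k^2$ layers $t_1,t_3,\dots$, the lanes occupy the same ordered pair of distinct states. Between these layers the lanes form a straight pair, and using one cross gives a crossed pair. So $\Lambda$ is twisted.

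An untwisted trellis thus omits $X_m$ and $N_{k+1,m}$ for $m=2k^2$, and Appendices A and B apply to it. It remains to see that they give the same expression for all $T$.

Wherever the construction chooses a path, take the lexicographically first one with the required property. Every subgraph, form and gate is then indexed by a tuple of boundedly many vertices. The construction refers only to layers, reachability, disjointness of paths, containment of a fixed graph, and lexicographic order. A path is determined by its vertex set, which is a $k$-tuple of sets of positions. So the range of each sum and minimum, and each case distinction, is defined by a fixed monadic second-order formula over $(\{0,\dots,T\},<)$.

By Büchi's (1960) theorem, such a formula with free position variables is recognized by a finite automaton reading the word in which those positions are marked. Between marks, this word is a power of one letter. Acceptance therefore depends only on the order of the marks and on the distances between them and the two ends, up to a threshold and modulo a period. These are Boolean combinations of the conditions allowed in a closed form, which proves (i). ∎
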